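# On the Minimum Achievable Age of Information for a Given Minimum Peak Age

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a generate-at-will source and one server with i.i.d. service times, where feedback is instantaneous and a preempted update is dropped. Champati, Avula, Oechtering and Gross showed that the minimum average peak Age of Information (PAoI), $\zeta^*$, is found by optimizing a single preemption threshold. We determine how far the time-average age can fall below this value. For every service-time distribution with $\zeta^*>0$, the minimum average Age of Information (AoI) over all causal policies lies between $0.7391\ldots\zeta^*$ and $\zeta^*$, and both constants are best possible. The lower constant is smaller than the value $3/4$ given by constant service times. For each moment of order $p\ge2$ we also give sharp bounds, and there constant service times are extremal. Consequently a PAoI-optimal threshold, when one exists, has a worst-case approximation ratio of exactly $1.3528\ldots$ for the average AoI, and exactly $\Gamma(p+2)/(2-2^{-p})$ for these moments.

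## I. Introduction

A monitor that tracks a remote source acts on information that is always somewhat old. AoI measures this staleness as the time since the newest received update was generated [2]. It is usually summarized by its time average, or by the average of its peaks [3]. The time average describes what the monitor experiences, while the peak average is often much easier to optimize.

The difference is pronounced when the scheduler may preempt an update in service. Champati et al. [1] characterized the minimum average PAoI $\zeta^*$ for a general service-time distribution through fixed-threshold policies. They left the average AoI and other functions of AoI open. For those objectives the best threshold can depend on the current age [6], [8]. Recent work gives optimality equations that are solved numerically for each distribution [7], [8]. This leads to our question: *how much can any policy improve on the value $\zeta^*$, and on the threshold that attains it, when age is averaged over time?*

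We answer this question with sharp constants. Let $b=0.6507\ldots$ be the unique root in $(1/2,1)$ of the first equation below, and define $\rho$ by the second:
$$b+\left(\sqrt e-\tfrac12\right)e^{-b}=\tfrac54,\qquad \rho=1-\tfrac12e^{-b}=0.7391\ldots \tag{1}$$
In the model of [1], with idling also allowed, no causal policy has average AoI below $\rho\zeta^*$. Fixed thresholds achieve at most $\zeta^*$, possibly as a limit. We assume neither a density nor a finite mean.

A constant service time gives the ratio $3/4$, and no fixed threshold does better for any distribution. Nevertheless, an age-dependent threshold approaches $\rho$ on two-point distributions. This gain disappears for moments of order $p\ge2$. At a given $\zeta^*$, constant service is then the best case and exponential service is the worst.

The lower bounds are proved in two steps. We first express the definition of $\zeta^*$ as a family of linear inequalities on the distribution. We then construct a potential whose increment over any one update dominates a multiple of one such inequality. The potential depends on the distribution only through $\zeta^*$.

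Section II gives the model and Section III the auxiliary results. Section IV states the bounds and Section V proves that they are tight. Related work, numerical examples and conclusions follow in Sections VI–VIII.

## II. System Model and Problem Statement

A monitor requests updates from a source. Each request immediately generates an update, which enters service at once. The service times $X_1,X_2,\ldots$ are i.i.d. copies of $X\in(0,\infty)$, with distribution function $F$.

A *causal policy* $\boldsymbol s$ chooses, for each $n$, an idle time $W_n\in[0,\infty]$ and a threshold $\theta_n\in(0,\infty]$. Both are functions of the information $I_n$, which consists of $X_1,\ldots,X_{n-1}$ and an independent random seed. The request times are
$$S_1=W_1,\qquad S_{n+1}=S_n+\min(X_n,\theta_n)+W_{n+1},$$
and we require $S_n\to\infty$ almost surely. Update $n$ is received at $D_n=S_n+X_n$ if $X_n\le\theta_n$, and is dropped otherwise. Only completion is observed during a service, so these thresholds describe every causal preemption rule.

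The AoI $\Delta(t)$ starts at $\Delta(0)=0$, grows at unit rate, and drops to $X_n$ when update $n$ is received.

The *fixed-threshold policy* $\boldsymbol s_\theta$ has $W_n=0$ and $\theta_n=\theta$. Its average PAoI $\zeta(\boldsymbol s_\theta)$ is given in [1, Corollary 1]. We write
$$\zeta(\boldsymbol s_\theta)=\frac{\mathbb E[\min(X,\theta)]+\mathbb E[X\mathbf 1\{X\le\theta\}]}{F(\theta)},\qquad \zeta^*=\inf_{0<\theta<\infty}\zeta(\boldsymbol s_\theta). \tag{2}$$
By [1, Theorem 2], $\zeta^*$ is the minimum achievable average PAoI. The two boundary policies in that theorem are limits in (2). Our proofs use only formula (2). We assume $\zeta^*>0$ throughout, and write $\theta^\dagger$ for any minimizer in (2) when one exists.

We consider two classes of age penalties.

- $\mathcal G_1$ contains the nonnegative, nondecreasing, convex functions on $[0,\infty)$ of at most polynomial growth.
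- $\mathcal G_2\subset\mathcal G_1$ contains the functions $g(x)=\phi(x^2)$ with $\phi\in\mathcal G_1$. It includes $x^p$ for every real $p\ge2$.

For a penalty $g$, let
$$J_g(\boldsymbol s)=\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^Tg(\Delta(t))\,dt,\qquad J_g^*=\inf_{\boldsymbol s}J_g(\boldsymbol s).$$
We write $J_p$ when $g(x)=x^p$, so that $J_1^*$ is the minimum average AoI. Our upper bounds hold for the limit superior as well, so the choice of limit does not affect the results. The problem is to find the best bounds on $J_g^*$ that depend on $F$ only through $\zeta^*$.

## III. Threshold Policies and Auxiliary Results

In this section and in the proofs of the theorems, we rescale time so that $\zeta^*=1$. Then (2) gives
$$H(\theta)\triangleq\mathbb E\big[\min(X,\theta)+(X-1)\mathbf 1\{X\le\theta\}\big]\ge0\quad\text{for all }\theta\ge0. \tag{3}$$
Our first lemma says that the age cannot concentrate on a short interval.

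**Lemma 1.** *Under any causal policy, the number $R(T)$ of updates received by time $T$ satisfies $\mathbb E[R(T)]\le2T$. Hence, for every integrable $f\ge0$,*
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tf(\Delta(t))\,dt\le2\int_0^\infty f(x)\,dx.$$

*Proof.* Let $\theta_n'=\min(\theta_n,(T-S_n)^+)$, which is a function of $I_n$. Let $L_n=\min(X_n,\theta_n')$, so that $\sum_nL_n\le T$. By (3), $F(\theta)\le2\mathbb E[\min(X,\theta)]$. Therefore
$$\mathbb E[R(T)]=\sum_n\mathbb E[F(\theta_n')]\le2\sum_n\mathbb E[L_n]\le2T.$$
The age has unit slope between receptions, so $\int_0^Tf(\Delta(t))\,dt\le(R(T)+1)\int_0^\infty f$. ∎

The next lemma is our main tool. It reduces a bound over all distributions and all policies to an inequality in two real variables.

**Lemma 2.** *Let $p\in\{1,2\}$ and $c>0$. Let $M$ be convex, nondecreasing and continuously differentiable on $[0,\infty)$, with $M(0)=0$. Define*
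$$h(a)=M(a)+ca-\frac{a^{p+1}}{p+1},\qquad m_a(x)=\frac{M(a+x)-M(a)}{x},$$
$$\psi_a(x)=M(x)-h(a)+\int_0^x\big((a+u)^p-u^p\big)\,du.$$
*Suppose that $h(a)=O(a^p)$ as $a\to\infty$, and that*
$$\psi_a(x)+(1-2x)\,m_a(x)\ge0\quad\text{for all }a\ge0,\ 0<x\le\tfrac12. \tag{4}$$
*Then $J_p(\boldsymbol s)\ge c$ for every $F$ satisfying (3) and every causal policy $\boldsymbol s$.*

*Proof.* See Appendix A. ∎

We now turn to a fixed threshold $\theta$ with $q=F(\theta)>0$. Let $\check X$ have the law of $X$ given $X\le\theta$, and put $\tau=\mathbb E[\check X]$ and $r=(1-q)/q$. The time between receptions is $Y=\theta N+\check X'$. Here $\check X'$ is a copy of $\check X$, $\mathbb P(N\ge j)=(1-q)^j$, and $\check X,\check X',N$ are independent. A peak has the law of $A=\check X+Y$, so
$$\mathbb E[Y]=r\theta+\tau,\qquad\zeta(\boldsymbol s_\theta)=r\theta+2\tau.$$
Let $Y_e$ be independent of $\check X$, with density $\mathbb P(Y>t)/\mathbb E[Y]$. The usual renewal-reward calculation shows that the limit defining $J_g(\boldsymbol s_\theta)$ exists and equals
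$$J_g(\boldsymbol s_\theta)=\frac{\mathbb E\int_0^Yg(\check X+u)\,du}{\mathbb E[Y]}=\mathbb E[g(\check X+Y_e)]. \tag{5}$$
Since $\mathbb P(Y>j\theta+s)=(1-q)^j\mathbb P(Y>s)$ for $0\le s<\theta$, the variable $\lfloor Y_e/\theta\rfloor$ has the law of $N$.

**Definition 1** ([16]). A random variable $Z\ge0$ with finite mean is *new better than used in expectation* (NBUE) if $\mathbb E[(Z-t)^+]\le\mathbb E[Z]\,\mathbb P(Z>t)$ for all $t\ge0$.

**Lemma 3.** *If $\theta=\theta^\dagger$ attains the infimum in (2), then $Y$, $\check X$ and $A$ are NBUE. If the infimum is not attained, every minimizing sequence of thresholds tends to zero.*

*Proof.* See Appendix B. ∎

## IV. Minimum Achievable Average AoI

We begin with the converse.

**Theorem 1.** *For every $F$ and every causal policy $\boldsymbol s$,*
$$J_1(\boldsymbol s)\ge\rho\,\zeta^*,\qquad J_2(\boldsymbol s)\ge\tfrac7{12}(\zeta^*)^2.$$

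*Proof.* We apply Lemma 2 once for each inequality. Appendix C gives the two functions $M$ and verifies (4). ∎

From now on, $\mathcal E$ is exponential with mean one, $U$ is uniform on $[\frac12,1]$, and $V$ is uniform on $[\rho-\frac14,\rho+\frac14]$.

**Theorem 2.** *For every $g\in\mathcal G_1$, each minimizer $\theta^\dagger$ in (2) satisfies*
$$J_g(\boldsymbol s_{\theta^\dagger})\le\mathbb E[g(\zeta^*\mathcal E)].$$
*If there is no minimizer, the same bound holds for $\limsup_jJ_g(\boldsymbol s_{\theta_j})$ along any minimizing sequence $(\theta_j)$.*

*Proof.* Suppose that $\theta^\dagger$ exists. As $Y$ is NBUE,
$$\mathbb P(Y_e>t)=\frac{\mathbb E[(Y-t)^+]}{\mathbb E[Y]}\le\mathbb P(Y>t).$$
Thus (5) gives $J_g(\boldsymbol s_{\theta^\dagger})\le\mathbb E[g(A)]$.

As $A$ is NBUE with mean one, $\pi(t)=\mathbb E[(A-t)^+]$ satisfies $\pi(0)=1$ and $\pi'\le-\pi$ almost everywhere. Hence $\pi(t)\le e^{-t}=\mathbb E[(\mathcal E-t)^+]$. Every $g\in\mathcal G_1$ is a constant plus a nonnegative mixture of the functions $(x-t)^+$, so $\mathbb E[g(A)]\le\mathbb E[g(\mathcal E)]$.

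If there is no minimizer, then $\theta_j\to0$ by Lemma 3. Since $\zeta(\boldsymbol s_\theta)=\theta/F(\theta)-\theta+2\tau$ and $\tau\le\theta$, we get $\theta_j/F(\theta_j)\to1$. Also $\mathbb P(N\ge k)\le e^{-kF(\theta_j)}$, so $\check X+Y_e$ is stochastically at most $2\theta_j+\mathcal E\,\theta_j/F(\theta_j)$. Dominated convergence finishes the proof. ∎

Together with Lemma 1, these results give two-sided bounds for whole classes of penalties.

**Theorem 3.** *For every $F$,*
$$\mathbb E[g(\zeta^*V)]\le J_g^*\le\mathbb E[g(\zeta^*\mathcal E)]\quad\text{if }g\in\mathcal G_1, \tag{6}$$
$$\mathbb E[g(\zeta^*U)]\le J_g^*\le\mathbb E[g(\zeta^*\mathcal E)]\quad\text{if }g\in\mathcal G_2. \tag{7}$$
*In particular, $\rho\zeta^*\le J_1^*\le\zeta^*$, and for all real $p\ge2$,*
$$\frac{2-2^{-p}}{p+1}\,(\zeta^*)^p\le J_p^*\le\Gamma(p+1)\,(\zeta^*)^p.$$

*Proof.* The upper bounds follow from Theorem 2. For the lower bounds, take $(p,Z)=(1,V)$ or $(2,U)$, and write $g(x)=\phi(x^p)$ with $\phi\in\mathcal G_1$. The support $Q$ of $Z$ is an interval of length $1/2$. Theorem 1 states that $J_p(\boldsymbol s)\ge\mathbb E[Z^p]$.

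Let $\ell(x)=\alpha+\beta x^p$ agree with $g$ at the endpoints of $Q$. Then $\beta\ge0$. By convexity of $\phi$, we have $\ell\ge g$ on $Q$ and $\ell\le g$ elsewhere. So $f=(\ell-g)\mathbf 1_Q$ is nonnegative and $g\ge\ell-f$. Lemma 1 now gives
$$J_g(\boldsymbol s)\ge\alpha+\beta\,\mathbb E[Z^p]-2\int_Qf=\mathbb E[\ell(Z)-f(Z)]=\mathbb E[g(Z)].\qquad∎$$

Theorem 3 also bounds the tail-risk objective of [8], in the absence of action costs. The conditional value at risk of the age at level $\gamma\in(0,1)$ is $\inf_{t\ge0}\{t+J_{(x-t)^+}(\boldsymbol s)/(1-\gamma)\}$. By (6), its infimum over policies lies between $(\rho+\gamma/4)\zeta^*$ and $(1-\ln(1-\gamma))\zeta^*$.

The lower bounds extend to single-server queues with external arrivals, under three conditions: the arrivals are independent of the service times, service times are not known in advance, and an interrupted update is dropped. To see this, include the arrivals in the random seed and restamp each update when its service begins. This gives a causal policy and cannot increase the age.

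## V. When Are the Bounds Tight?

**Theorem 4.**

*(a) The infimum of $J_1^*/\zeta^*$ over service-time distributions is $\rho$.*

*(b) Constant service times attain the lower bound in (7). Exponential service times attain the upper bounds in (6) and (7).*

*(c) Over distributions for which $\theta^\dagger$ exists,*
$$\sup_F\frac{J_1(\boldsymbol s_{\theta^\dagger})}{J_1^*}=\frac1\rho=1.3528\ldots,\qquad\sup_F\frac{J_p(\boldsymbol s_{\theta^\dagger})}{J_p^*}=\frac{\Gamma(p+2)}{2-2^{-p}}\quad(p\ge2).$$
*These suprema are approached by distributions with a unique $\theta^\dagger$.*

*Proof of (b).* If $X=1/2$, then $\zeta^*=1$, and the time-average law of the age under $\boldsymbol s_{1/2}$ is that of $U$.

If $X$ is exponential with mean one, then $\zeta(\boldsymbol s_\theta)=1+\tau$, so $\zeta^*=1$. By memorylessness, the receptions under any policy can be realized as a subset of a unit-rate Poisson process. Thus $\mathbb P(\Delta(t)>x)\ge e^{-x}$ for $x<t$, which gives $J_g^*\ge\mathbb E[g(\mathcal E)]$. ∎

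Parts (a) and (c) use the two-point distributions whose PAoI was computed in [1, Section V].

***Case Study.*** For $0<\varepsilon\le1/4$, put
$$q=\frac{\varepsilon}{1-\varepsilon},\qquad t_2=\frac1{2(1-q)}.$$
Let $X=\varepsilon$ with probability $q$, and $X=t_2$ otherwise. From (2),
$$\zeta(\boldsymbol s_\theta)=\begin{cases}1+(1-q)(\theta-\varepsilon)/q,&\varepsilon\le\theta<t_2,\\ 1+2q\varepsilon,&\theta\ge t_2.\end{cases}$$
Hence $\zeta^*=1$, and $\theta^\dagger=\varepsilon$ is the unique minimizer.

For small $\varepsilon$, this server can be used in two ways. With threshold $\varepsilon$, it resets the age to almost zero at almost unit rate. Without preemption, it has an almost constant service time of $1/2$. Let $\hat{\boldsymbol s}$ be the following policy, which never idles.

- If the age at a request is below $b$, it uses threshold $\varepsilon$.
- Otherwise, it lets the update finish.

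Appendix D proves that $J_1(\hat{\boldsymbol s})\le\rho+O(\varepsilon)$.

*Proof of (a) and (c).* Part (a) follows from this estimate and Theorem 1. In (c), the upper bounds follow from Theorems 2 and 3.

For the matching lower bounds, let $\varepsilon\to0$ in the case study. Under $\boldsymbol s_\varepsilon$, the age in (5) is stochastically at least $\varepsilon N$, which converges in law to $\mathcal E$. Fatou's lemma gives $\liminf J_p(\boldsymbol s_\varepsilon)\ge\Gamma(p+1)$ for all $p\ge1$. On the other hand, $J_1^*\le\rho+O(\varepsilon)$. Also, (5) and bounded convergence give $J_p^*\le J_p(\boldsymbol s_{t_2})\to\mathbb E[U^p]$. Taking ratios proves (c). ∎

The policies of [5] combine a fixed threshold with waiting after each reception. They cannot approach $\rho$.

**Lemma 4.** *Suppose a policy uses a fixed threshold $\theta<\infty$ with $F(\theta)>0$. Suppose it idles only after receptions, for a time that is a fixed bounded function of the received age. Then its average AoI is at least $\frac34\zeta(\boldsymbol s_\theta)$.*

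*Proof.* A peak is now $A=Z+\theta N+\check X'$, where $Z\ge\check X$ is the age at the end of the wait. The three terms are independent. The mean cycle length is $y=\mathbb E[A]-\tau\ge y_0\triangleq r\theta+\tau$, and
$$\operatorname{Var}A-\operatorname{Var}\check X\ge\theta^2\operatorname{Var}N=\theta^2r(r+1)\ge r\theta y_0.$$
The average AoI is therefore
$$\frac{\mathbb E[A^2]-\mathbb E[\check X^2]}{2y}\ge\tau+\frac y2+\frac{r\theta y_0}{2y}.$$
The right side is nondecreasing for $y\ge y_0$. At $y_0$ it equals $\frac32\tau+r\theta\ge\frac34(2\tau+r\theta)$. ∎

## VI. Related Work

Formula (2) and its optimality for PAoI are due to Champati et al. [1], who later added request delays [9]. Sun et al. [4] solved the time-average problem without preemptions. Arafa, Yates and Poor [5] optimized the waiting time for a fixed threshold, and showed that vanishing thresholds give an average AoI of $\mathbb E[X]$ for exponential service. Banerjee and Ulukus [6] introduced double-threshold policies in slotted time and found numerical examples in which they beat fixed thresholds. Our policy $\hat{\boldsymbol s}$ has their form. What is new here is that it is extremal over all distributions and all causal policies.

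The most general treatment of the time-average problem that we know is by Li, İnce and Uysal [7], [8]. For service times with a density and a finite mean, [8] derives optimality equations with general penalties and action costs, and solves them by policy iteration. That approach gives a numerical optimum for a given distribution. We exclude action costs and obtain explicit bounds for all distributions at once. Lemma 2 uses the standard verification method of average-cost control [17], with one potential serving every distribution that satisfies (3).

The closest earlier comparison of the two optima is by Talak, Karaman and Modiano [10]. They showed that a stationary PAoI-optimal policy is within a factor of two of the optimal average age in a slotted interference network, which is a different model. Theorem 4 gives the exact factor for a preemptive server. Extremal distributions for prescribed queueing disciplines, at a fixed mean, are studied in [11], [12]. NBUE and convex-order bounds on age appear in [13].

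Fixed restart thresholds go back to Luby, Sinclair and Zuckerman [14]. Pal and Reuveni [15] observed that, under the restart threshold minimizing mean completion time, the coefficient of variation is at most one. Lemma 3 is an analogue for the PAoI-optimal threshold, and it also controls the age of the received update. The general properties of NBUE variables used in our proofs are classical [16].

## VII. Numerical Analysis

The table evaluates (2), (5) and Theorem 1 for constant service and for the two families examined in [1]. Entries are rounded. In each row, $J_1^*$ lies between $\rho\zeta^*$ and $J_1(\boldsymbol s_{\theta^\dagger})$.

| Service time | $\theta^\dagger$ | $\rho\zeta^*$ | $J_1(\boldsymbol s_{\theta^\dagger})$ | $\zeta^*$ |
|---|---|---|---|---|
| Constant $1/2$ | 0.50 | 0.74 | 0.75 | 1.00 |
| Erlang, shape 2, rate 1 | 2.06 | 2.62 | 3.30 | 3.54 |
| Pareto, scale 1, index $1/2$ | 2.49 | 5.52 | 7.02 | 7.46 |

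The Pareto example has infinite mean. With $v=\sqrt\theta-1$, formula (2) becomes $3v+4+1/v$, so $\zeta^*=4+2\sqrt3$.

## VIII. Conclusion

For one generate-at-will source and one server that drops preempted updates, the minimum average PAoI determines the minimum average AoI within the sharp factor $1.3528\ldots$. The same factor is the most that can be gained in average AoI by departing from a PAoI-optimal threshold. We also found the sharp constants for every moment of order at least two.

For general convex penalties, including moments of order $1<p<2$, we have not determined the best lower bound. There, (6) differs from the value for constant service by an age shift of less than $0.011\zeta^*$. Servers that resume interrupted updates are outside our model.

## Appendix

### A. Proof of Lemma 2

Define the potential
$$\Phi(t)=\int_0^t(\Delta(u)^p-c)\,du+h(\Delta(t)).$$
Then $\Phi(0)=0$, and $\Phi'=M'(\Delta)\ge0$ between receptions. Over the service of an update requested at age $a$ with threshold $\theta$, the increment of $\Phi$ is
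$$C(a,\theta,X)=\begin{cases}\psi_a(X),&X\le\theta,\\ \theta\,m_a(\theta),&X>\theta.\end{cases} \tag{8}$$

**Step 1: one update.** Fix $a\ge0$ and $0<\theta<\infty$. The function $\psi_a$ is convex and nondecreasing. The function $m_a$ is nonnegative and nondecreasing. Set
$$w=\max\left\{0,\ \sup_{0<x\le\theta,\ x<1/2}\frac{-\psi_a(x)}{1-2x}\right\}.$$
By (4), $w\le m_a(\theta)$. We claim that
$$\psi_a(y)\ge w(2y-1)\quad\text{for }0<y\le\theta. \tag{9}$$
For $y<1/2$, this follows from the definition of $w$. For $y=1/2$, it is (4).

For $y>1/2$, we have $\psi_a(y)\ge\psi_a(1/2)\ge0$. Moreover, for any $0<x<1/2$, convexity gives
$$(2y-1)\psi_a(x)+(1-2x)\psi_a(y)\ge2(y-x)\,\psi_a(1/2)\ge0.$$
So $\psi_a(y)/(2y-1)$ is at least every quantity in the definition of $w$. This proves (9).

From (8), (9) and $w\le m_a(\theta)$,
$$C(a,\theta,X)\ge w\big(\min(X,\theta)+(X-1)\mathbf 1\{X\le\theta\}\big).$$
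Hence $\mathbb E[C(a,\theta,X)]\ge wH(\theta)\ge0$.

**Step 2: summation.** Fix $T$, and take $\theta_n'$ and $L_n$ from the proof of Lemma 1. Put $C_n=C(\Delta(S_n),\theta_n',X_n)$ if $S_n<T$, and $C_n=0$ otherwise. Idling does not decrease $\Phi$, so $\Phi(T)\ge\sum_nC_n$. Step 1 gives $\mathbb E[C_n\mid I_n]\ge0$.

All ages up to time $T$ are at most $T$. Thus $|C_n|\le K_T(L_n+\mathbf 1\{X_n\le\theta_n'\})$ for a constant $K_T$. By Lemma 1, $\sum_n\mathbb E|C_n|\le3K_TT$. We may therefore sum the expectations and obtain $\mathbb E[\Phi(T)]\ge0$. Equivalently,
$$P_T\triangleq\mathbb E\int_0^T\Delta(t)^p\,dt\ge cT-\mathbb E[h(\Delta(T))]. \tag{10}$$

Finally, $\Delta(T-u)\ge\Delta(T)-u$ and $\Delta(T)\le T$, so $\mathbb E[\Delta(T)^{p+1}]\le(p+1)P_T$. Along any sequence $T\to\infty$ on which $P_T/T$ is bounded, Jensen's inequality gives
$$\mathbb E[h(\Delta(T))]=O(T^{p/(p+1)})=o(T).$$
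Now (10) yields $\liminf P_T/T\ge c$. ∎

### B. Proof of Lemma 3

Let $\theta=\theta^\dagger$, so that $H(\theta)=0$ and $r\theta+2\tau=1$. For $0\le s<\theta$, write $G(s)=\mathbb P(\check X>s)$ and $\eta(s)=\mathbb E[(\check X-s)^+]$. Dividing $H(\theta)-H(s)\le0$ by $q$ gives
$$r(\theta-s)+\eta(s)+\mathbb E[\check X\mathbf 1\{\check X>s\}]\le(r\theta+2\tau)\,G(s). \tag{11}$$

*The variable $Y$.* Since $\mathbb E[\check X\mathbf 1\{\check X>s\}]\ge\tau G(s)$, inequality (11) implies $r(\theta-s)+\eta(s)\le\mathbb E[Y]\,G(s)$. For $t=j\theta+s$,
$$\mathbb P(Y>t)=(1-q)^jq\,\big(r+G(s)\big),$$
$$\mathbb E[(Y-t)^+]=(1-q)^jq\,\big(r(\theta-s+\mathbb E[Y])+\eta(s)\big).$$
Comparing these expressions shows that $Y$ is NBUE.

*The variable $\check X$.* We need $\eta(s)\le\tau G(s)$ for $s<\theta$. Suppose first that $\theta G(s)\le\theta-s$. The third term of (11) is at least $\eta(s)$, so (11) gives $2\eta(s)\le2\tau G(s)$.

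Otherwise, $(1-G(s))(\theta-s)\le sG(s)$. Since $\eta(s)\le(\theta-s)G(s)$, we get $(1-G(s))\eta(s)\le sG(s)^2$. Therefore
$$\eta(s)\le G(s)\big(\eta(s)+sG(s)\big)\le\tau G(s).$$

*The variable $A$.* We have
$$(A-t)^+=(\check X-t)^++\big(Y-(t-\check X)^+\big)^+.$$
Each term on the right is positive only if $A>t$. By independence and the two NBUE properties, the expectation is at most $(\tau+\mathbb E[Y])\,\mathbb P(A>t)$.

*Minimizing sequences.* Write
$$H(\theta)=\int_0^\theta(1-F(x))\,dx-\int_{(0,\theta]}(1-x)\,dF(x).$$
This function is lower semicontinuous on $(0,1]$ and nondecreasing on $[1,\infty)$. Along a minimizing sequence, $H(\theta_j)\to0$. If $\theta_j\not\to0$, a subsequence of $\min(\theta_j,1)$ converges to some $\theta\in(0,1]$, and $H(\theta)=0$. This forces $F(\theta)>0$ and $\zeta(\boldsymbol s_\theta)=1$, so the infimum is attained. ∎

### C. Proof of Theorem 1

**Step 1: the mean.** The left side of the equation for $b$ in (1) is increasing on $[1/2,1]$. It is below $1.2$ at $1/2$ and above $1.4$ at $1$, so $b$ is well defined. Put $\kappa=1-\rho=e^{-b}/2$. Take $p=1$, $c=\rho$, and
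$$h(a)=\begin{cases}a-\kappa(e^a-1),&a\le b,\\ h(b)+(a-b)/2,&a\ge b,\end{cases}\qquad M(a)=h(a)+\frac{a^2}2-\rho a.$$
The function $h$ is continuously differentiable, with $1/2\le h'\le1$. On $[0,b]$ we have $M'=h$, and beyond $b$ we have $M''=1$. Hence
$$M'\ge h\ge0,\qquad\tfrac12\le M''\le1\ \text{ almost everywhere}. \tag{12}$$

Direct evaluation gives $2h(b)-b=b-1+2\kappa$ and $2M(\frac12)=\frac14+\kappa(3-2\sqrt e)$. These are equal by (1). Since $2h(a)-a$ is nondecreasing and is constant beyond $b$,
$$2h(a)-a\le2M(\tfrac12),\quad\text{with equality for }a\ge b. \tag{13}$$

Let $0<x\le1/2$. By (12), $m_a(x)\ge h(a)+x/4$. Also, $M(x)-x^2/2$ is concave and vanishes at zero, so
$$\frac{M(x)}x-\frac x2\ge2M(\tfrac12)-\frac14.$$
Using $\psi_a(x)=ax+M(x)-h(a)$, we obtain
$$\frac{\psi_a(x)+(1-2x)m_a(x)}x\ge a-2h(a)+\frac{M(x)}x+\frac{1-2x}4\ge a-2h(a)+2M(\tfrac12).$$
The last expression is nonnegative by (13). This verifies (4), and Lemma 2 gives $J_1(\boldsymbol s)\ge\rho$.

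**Step 2: the second moment.** Take $p=2$, $c=7/12$, $M(0)=0$, and
$$M'(a)=\begin{cases}5a/6,&a\le1/2,\\ (a+\frac12)^2-\frac7{12},&a\ge1/2.\end{cases}$$
Then $M'$ is continuous and increasing, and $M'(a)\ge5a/6$ for all $a$. The corresponding $h$ is
$$h(a)=\begin{cases}\frac7{12}a+\frac5{12}a^2-\frac13a^3,&a\le1/2,\\ \frac12a^2+\frac14a+\frac5{48},&a\ge1/2.\end{cases}$$
For $0<x\le1/2$, we have $\psi_a(x)=a^2x+(a+\frac5{12})x^2-h(a)$. The left side of (4) therefore equals
$$\psi_a(\tfrac12)+(\tfrac12-x)B,\qquad B=2m_a(x)-a^2-(a+\tfrac5{12})(x+\tfrac12). \tag{14}$$

Suppose $a\ge1/2$. Then $\psi_a(\frac12)=0$ and $2m_a(x)\ge2a^2+2a-\frac23+(2a+1)x$. Thus $B\ge a^2+\frac32a-\frac78>0$, and (14) is nonnegative.

Suppose $a\le1/2$. Then
$$\psi_a(\tfrac12)=\tfrac13(a-\tfrac12)^2(a+\tfrac54)\ge0.$$
Since $2m_a(x)\ge\frac53a+\frac56x$,
$$B\ge B_0(x)\triangleq-a^2+\tfrac76a-\tfrac5{24}+(\tfrac5{12}-a)x.$$
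The function $B_0$ is affine, and $B_0(\frac12)=a(\frac23-a)\ge0$. Hence $B\ge\min(B_0(0),0)$. So (14) is at least the smaller of $\psi_a(\frac12)$ and
$$\psi_a(\tfrac12)+\tfrac12B_0(0)=\tfrac1{12}\,a\,(4a^2-5a+3).$$
Both are nonnegative. This verifies (4), and Lemma 2 gives $J_2(\boldsymbol s)\ge7/12$. ∎

### D. Average AoI in the Case Study

Use $h$, $M$ and $\psi_a$ from Step 1 of Appendix C, together with the potential $\Phi$. Under $\hat{\boldsymbol s}$ all ages are at most $2$, so the error terms below are uniform. Note that $q=\varepsilon+O(\varepsilon^2)$ and $t_2=\frac12+O(\varepsilon)$.

A request at age $a<b$ occupies the server for time $\varepsilon$. By (8), the expected increment of $\Phi$ is
$$q\,\psi_a(\varepsilon)+(1-q)\big(M(a+\varepsilon)-M(a)\big)=\varepsilon\big(M'(a)-h(a)\big)+O(\varepsilon^2).$$
This is $O(\varepsilon^2)$, because $M'=h$ on $[0,b]$.

A request at age $a\ge b$ occupies the server for a mean time of at least $1/2$. By (13), $\psi_a(\frac12)=0$. The expected increment is thus
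$$q\,\psi_a(\varepsilon)+(1-q)\,\psi_a(t_2)=O(\varepsilon).$$

In both cases, the expected increment is at most $K\varepsilon$ times the expected duration, for an absolute constant $K$. There are at most $T/\varepsilon+1$ requests with $S_n<T$, and the event $\{S_n<T\}$ is determined by $I_n$. The last of these services ends at a time $T'\in[T,T+1]$. Summing over them gives $\mathbb E[\Phi(T')]\le K\varepsilon(T+1)$. Since the ages are bounded,
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Delta(t)\,dt\le\rho+K\varepsilon.\qquad∎$$

## References

[1] J. P. Champati, R. R. Avula, T. J. Oechtering, and J. Gross, "On the minimum achievable age of information for general service-time distributions," *IEEE INFOCOM*, 2020. arXiv:2001.06831.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

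[4] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

[5] A. Arafa, R. D. Yates, and H. V. Poor, "Timely cloud computing: Preemption and waiting," *Allerton Conference*, 2019. arXiv:1907.05408.

[6] S. Banerjee and S. Ulukus, "When to preempt in a status update system?" *IEEE ISIT*, 2024. arXiv:2402.00845.

[7] A. Li, Y. İnce, and E. Uysal, "Taming the heavy tail: Age-optimal preemption," arXiv:2601.16624, 2026.

[8] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

[9] J. P. Champati, R. R. Avula, T. J. Oechtering, and J. Gross, "Minimum achievable peak age of information under service preemptions and request delay," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[10] R. Talak, S. Karaman, and E. Modiano, "Optimizing information freshness in wireless networks under general interference constraints," arXiv:1803.06467, 2018.

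[11] R. Talak, S. Karaman, and E. Modiano, "Can determinacy minimize age of information?" arXiv:1810.04371, 2018.

[12] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," arXiv:1804.06139, 2018.

[13] A. Soysal and S. Ulukus, "Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization," *IEEE Trans. Inf. Theory*, vol. 67, no. 11, 2021.

[14] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, vol. 47, no. 4, 1993.

[15] A. Pal and S. Reuveni, "First passage under restart," *Phys. Rev. Lett.*, vol. 118, 030603, 2017.

[16] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[17] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
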